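\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\per}[1]{\mathsf{P}(#1)}
\newcommand{\wper}[1]{\mathsf{P}_{\mathsf{w}}(#1)}
\newcommand{\univ}{\mathbf{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\DE}{\mathsf{D}_{\exists}}
\newcommand{\kat}{\kappa_{\mathrm{at}}}
\newcommand{\kst}{\kappa_{\mathrm{st}}}
\newcommand{\Fan}{\mathsf{Fan}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Keep}{\mathsf{Keep}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Logarithmic Bounds on Language Extension\\ in Deontic Action Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
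In this paper we determine how many fresh actions are needed to decide whether a formula of the deontic action logic DPL is satisfiable in some extension of its vocabulary. Castro and Maibaum bounded this number by the existential degree $d$ of the formula. For the structures that their proofs build, in which events are arbitrary atoms of the action algebra, we prove that the worst-case number is exactly $\lceil\log_2(d+1)\rceil$ for every $d\geq1$. Their definition of structure, read literally, is more restrictive. Under that reading the bound $d$ fails, and the worst-case number for formulae over $n$ actions is $\log_2 d+\log_2(n+1+\sqrt{\log_2 d})$, with an additive error below $4$. For formulae of length $\ell$ the two answers are $\log_2\ell$ and $2\log_2\ell$ up to additive constants, also when fixed-point operators are added. We then study satisfiability in DPL with the vocabulary as part of the input. It is PSPACE-complete for the first class of structures. For the second class it is PSPACE-complete on inputs with at least $2\log_2\ell$ fresh actions, and it becomes NEXPTIME-complete when this requirement is lowered by a suitable additive constant.
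\end{abstract}

\section{Introduction}

Refutation procedures establish a property of a specification by showing that its negation has no model. When the specification describes a component, the models to be excluded may involve actions of an environment that the specification never mentions. A prover working with a finite vocabulary must therefore know how many further actions to consider.

Castro and Maibaum raised this question for DPL, a modal action logic with boolean operators on actions and two notions of permission \cite{JAL}, for which they had given a tableaux system \cite{DEON}. Their answer \cite[Corollary 2]{CM} is that a formula $\varphi$ which is satisfiable in some vocabulary is satisfiable with at most $\DE(\varphi)$ fresh actions. Here $\DE(\varphi)$, the \emph{existential degree}, is the largest number of existential subformulae at one modal level. They also state PSPACE upper bounds for satisfiability in a fixed vocabulary and for satisfiability in some vocabulary \cite[Theorems 4 and 5]{CM}. The size of the extension matters because their rules branch over the atoms of the action algebra, and each new action doubles the number of atoms.

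We replace this linear bound by logarithmic bounds and prove matching lower bounds. Two classes of structures must be distinguished. In the tableaux and the model constructions of \cite{CM}, any atoms may serve as events; we call such structures \emph{atomic}. Definition 1 of that paper imposes in addition an antichain condition on events; we call the structures satisfying it \emph{strict}. We prove that the two classes satisfy the same formulae when the vocabulary may be extended freely, but that they need different numbers of fresh actions. For formulae over $n$ actions, of existential degree at most $d$ (where $d\geq1$) and of length $\ell$, the results are as follows. All logarithms are to base $2$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & atomic structures & strict structures\\ \hline
fresh actions needed, in terms of $n,d$ & exactly $\lceil\log(d+1)\rceil$ & $\log d+\log(n+1+\sqrt{\log d})\pm4$\\
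fresh actions needed, in terms of $\ell$ & $\log\ell\pm O(1)$ & $2\log\ell\pm O(1)$\\
satisfiability, vocabulary in the input & PSPACE-complete & NEXPTIME-complete
\end{tabular}
\end{center}

The first two rows give worst-case values. They hold also for the extension of DPL with fixed points, and hence with the usual CTL operators, if $d$ counts all the existential subformulae. For strict structures we show that $2\log\ell$ is a computational threshold as well. Satisfiability in DPL is in PSPACE when there are at least $2\log\ell$ fresh actions, and it is NEXPTIME-hard on inputs with at least $2\log\ell-C$ of them, for an absolute constant $C$.

Section \ref{sec:background} recalls the logic and separates the two classes of structures. Section \ref{sec:tableau} gives a decision procedure relative to a given set of events. The bounds on language extension are proven in section \ref{sec:extension} and the complexity results in section \ref{sec:complexity}. We close with some remarks.

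\section{Background}\label{sec:background}

We fix a countably infinite set of propositions, so a \emph{vocabulary} is given by a finite set $\Delta_0$ of primitive actions. We write formulae in negation normal form:
\begin{align*}
\alpha ::={}& a\mid\alpha\sqcap\alpha\mid\alpha\sqcup\alpha\mid\overline{\alpha}\mid\emptyset\mid\univ\qquad(a\in\Delta_0),\\
\varphi ::={}& \top\mid\bot\mid p\mid\neg p\mid\per{\alpha}\mid\neg\per{\alpha}\mid\wper{\alpha}\mid\neg\wper{\alpha}\mid\alpha=_{act}\alpha\mid\alpha\neq_{act}\alpha\\
&\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid[\alpha]\varphi\mid\langle\alpha\rangle\varphi .
\end{align*}
The formulae on the first line of the grammar for $\varphi$ are \emph{literals} and have no proper subformulae. General negation, $\rightarrow$ and $\leftrightarrow$ are abbreviations, and $\Box$, $\Diamond$ stand for $[\univ]$, $\langle\univ\rangle$. The \emph{length} $|\varphi|$ is the number of nodes of the syntax tree, action terms included. $Pr(\varphi)$ is the set of primitive actions in $\varphi$.

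The \emph{level} of an occurrence of a subformula is the number of modalities above it. The formulae $\langle\alpha\rangle\psi$, $\wper{\alpha}$ and $\neg\per{\alpha}$ are \emph{existential}, with \emph{front action} $\alpha$. Following \cite{CM}, $\DE(\varphi)$ is the largest number of distinct existential formulae occurring at one level of $\varphi$.

Formulae are interpreted in tuples $M=\langle\W,\mathcal R,\E,\I,\mathcal P\rangle$. Here $\W$ is a set of worlds and $\E$ is a non-empty set of events. The relation $\mathcal R$ consists of transitions $w\xrightarrow{e}v$ and is \emph{deterministic}: for given $w$ and $e$ there is at most one such $v$. The relation $\mathcal P\subseteq\W\times\E$ says which events are permitted at each world. Finally, $\I(p)\subseteq\W$ and $\I(a)\subseteq\E$, and $\I$ extends to action terms by the boolean operations on subsets of $\E$. The non-propositional clauses are:
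\begin{itemize}
\item $w,M\vDash[\alpha]\varphi$ iff $v,M\vDash\varphi$ whenever $w\xrightarrow{e}v$ with $e\in\I(\alpha)$; the modality $\langle\alpha\rangle$ is dual.
\item $w,M\vDash\per{\alpha}$ iff every event of $\I(\alpha)$ is permitted at $w$.
\item $w,M\vDash\wper{\alpha}$ iff some event of $\I(\alpha)$ is permitted at $w$.
\item $w,M\vDash\alpha=_{act}\beta$ iff $\I(\alpha)=\I(\beta)$.
\end{itemize}
Thus an existential formula which is true at $w$ has a \emph{witness} $e\in\I(\alpha)$. In the three cases this is an event leading to a world satisfying $\psi$, a permitted event, and an event that is not permitted.

Let $\mathsf{nm}(e)=\{a\in\Delta_0\mid e\in\I(a)\}$ be the \emph{name} of $e$. Definition 1 of \cite{CM} requires:
\begin{description}
\item[I.1] $|\I(a)\setminus\bigcup_{a'\neq a}\I(a')|\leq1$ for every $a\in\Delta_0$.
\item[I.2] If $|\mathsf{nm}(e)|\geq2$, then $\bigcap_{a\in\mathsf{nm}(e)}\I(a)=\{e\}$.
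\item[I.3] $\E=\bigcup_{a\in\Delta_0}\I(a)$.
\end{description}
By I.3 names are non-empty, and by I.1 a singleton names at most one event. The intersection in I.2 equals $\{e'\mid\mathsf{nm}(e)\subseteq\mathsf{nm}(e')\}$. So I.2 says that a name with at least two elements belongs to just one event, and also that it is not properly contained in another name. We may therefore identify events with their names.

\begin{definition}
A \emph{family} on $\Delta_0$ is a non-empty set of non-empty subsets of $\Delta_0$. It is \emph{strict} if no member with at least two elements is properly contained in another member. A tuple $M$ as above is an \emph{atomic structure} if $\E$ is a family and $\I(a)=\{e\in\E\mid a\in e\}$. It is a \emph{strict structure} if, moreover, $\E$ is strict.
\end{definition}

Up to renaming of events, the strict structures are exactly those satisfying I.1--I.3. The proof of \cite[Theorem 3]{CM} takes all the atoms of a term algebra as events. This gives an atomic structure which need not be strict, since it may contain both $\{a,b\}$ and $\{a,b,c\}$. The atomic class seems to be the intended one, but we treat both.

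A family on $\Delta_0$ is also a family on any larger vocabulary. Hence, in either class, \emph{satisfiability is preserved when actions are added}. We call $\varphi$ \emph{globally satisfiable} if it has an atomic model over some vocabulary. By theorem \ref{thm:main} below, strict models give the same notion.

\subsection{Related Logics}

Deontic logics over boolean algebras of actions go back to Segerberg \cite{Seg}; see \cite{ACCF} for a recent algebraic account. Castro \cite{Castro17} studies tableaux and complexity for a family of such logics over finite algebras, and distinguishes a fixed number of actions from a variable one. We know of no improvement of the bound of \cite{CM} on fresh actions, and of no earlier matching lower bound.

Boolean modal logic, where complement is taken relative to all pairs of worlds, is NEXPTIME-complete \cite{LS}. With only \emph{safe} boolean combinations of relations, which correspond to relative complement, satisfiability is in PSPACE \cite{Tobies}. The modal part of global satisfiability is essentially a special case of the latter result. Over a given vocabulary DPL behaves differently, since each of its exponentially many atoms is deterministic. The distinction between a fixed, a given and an extensible vocabulary has also been studied for the agents of alternating-time logic \cite{WLWW}.

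\section{A Tableau Procedure for a Given Set of Events}\label{sec:tableau}

We first decide satisfiability when the set of events is known. The procedure is the usual depth-first search for modal logic \cite{Ladner}, with events as labels, as in \cite{DEON}.

\begin{lemma}\label{lem:procedure}
Given $\varphi$, a vocabulary $\Delta_0\supseteq Pr(\varphi)$ and a membership oracle for a family $\E$ on $\Delta_0$, one can decide in space polynomial in $|\varphi|+|\Delta_0|$ whether $\varphi$ has an atomic model whose set of events is $\E$.
\end{lemma}

\begin{proof}
For a set $\Sigma$ of subformulae of $\varphi$, the procedure $\mathsf{Sat}(\Sigma)$ tries every set $H\supseteq\Sigma$ of formulae occurring at level $0$ in members of $\Sigma$. It also tries every assignment, to each existential $\chi\in H$ with front action $\alpha$, of an event $e_\chi\in\I(\alpha)$. It accepts if some choice passes the following tests.
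\begin{enumerate}
\item $H$ contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions. It contains neither $\bot$ nor a pair $p,\neg p$. Its equations and inequations are true for $\E$.
\item The following sets are disjoint:
\begin{align*}
E^+&=\textstyle\bigcup_{\per{\alpha}\in H}\I(\alpha)\ \cup\ \{e_\chi\mid\chi\in H\text{ has the form }\wper{\alpha}\},\\
E^-&=\textstyle\bigcup_{\neg\wper{\alpha}\in H}\I(\alpha)\ \cup\ \{e_\chi\mid\chi\in H\text{ has the form }\neg\per{\alpha}\}.
\end{align*}
\item For each event $e$ assigned to a diamond formula, $\mathsf{Sat}(\Sigma_e)$ accepts, where
\[
\Sigma_e=\{\psi\mid\langle\alpha\rangle\psi\in H,\ e_{\langle\alpha\rangle\psi}=e\}\cup\{\psi\mid[\alpha]\psi\in H,\ e\in\I(\alpha)\}.
\]
\end{enumerate}
We show by induction on modal depth that it accepts iff $\Sigma$ has a model with events $\E$. If $\Sigma$ holds at $w$, let $H$ consist of the level-$0$ subformulae true at $w$, and let the $e_\chi$ be witnesses. Tests 1 and 2 succeed. Test 3 succeeds because $\Sigma_e$ holds at the unique $e$-successor of $w$. Conversely, suppose the tests succeed. Take disjoint models of the sets $\Sigma_e$, and add a root with an $e$-transition to a world satisfying $\Sigma_e$ for each $e$ in test 3. At the root, make true exactly the propositions in $H$ and permit exactly $E^+$. Then $H$ holds at the root.

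The recursion has depth at most $|\varphi|$. Each call stores $H$ and at most $|\varphi|$ assigned events, and tests 1 and 2 are done by running through the subsets of $\Delta_0$.
\end{proof}

There are doubly exponentially many families, but for atomic structures few of them matter. As in the extended boolean theory $EQ^*$ of \cite{CM}, we must allow for the equations implied by permissions. Let $\Theta(\varphi)$ consist of the subformulae $\alpha=_{act}\beta$ of $\varphi$, together with $\alpha\sqcap\beta=_{act}\emptyset$ for each pair of subformulae $\per{\alpha}$ and $\neg\wper{\beta}$. View subsets of $\Delta_0$ as boolean valuations. For $\Gamma\subseteq\Theta(\varphi)$, let $\E_\Gamma$ be the set of non-empty $e\subseteq\Delta_0$ that satisfy all the equations of $\Gamma$.

\begin{lemma}\label{lem:gamma}
If $\varphi$ has an atomic model over $\Delta_0$, then it has one whose set of events is $\E_\Gamma$ for some $\Gamma\subseteq\Theta(\varphi)$.
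\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the members of $\Theta(\varphi)$ true in the given model $M$. Then $\E\subseteq\E_\Gamma$. Add the missing events, with no transitions. Permit a new event at $w$ iff it satisfies $\alpha$ for some subformula $\per{\alpha}$ true at $w$ in $M$.

It is enough to see that the true literals of $\varphi$ remain true. For equations and for $\per{\alpha}$ this holds by construction. Existential literals and inequations keep their witnesses. Finally, let $\neg\wper{\beta}$ be true at $w$ in $M$. If a new event permitted at $w$ satisfied $\beta$, it would satisfy $\alpha\sqcap\beta$ for some subformula $\per{\alpha}$ true at $w$. But then $\alpha\sqcap\beta=_{act}\emptyset$ is true in $M$ and so belongs to $\Gamma$, a contradiction.
\end{proof}

\section{Optimal completeness with respect to language extension}\label{sec:extension}

Let $A$ be a set of $n$ actions and let $B_k=\{b_1,\dots,b_k\}$ be a set of $k$ fresh actions. The \emph{type} of an event $e$ is $e\cap A$. If $\alpha$ is a term over $A$, whether $e\in\I(\alpha)$ depends only on the type of $e$. For $S\subseteq A$, let $\gamma_S$ be the meet of the actions in $S$ and the complements of those in $A\setminus S$ (the empty meet is $\univ$). It denotes the events of type $S$.

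We begin with an example. Let $A=\{a_1,\dots,a_4\}$ and $S_i=\{a_1,\dots,a_i\}$. The formula
\[
\langle\gamma_{S_2}\rangle\langle\gamma_{S_3}\rangle\langle\gamma_{S_4}\rangle p
\]
has existential degree $1$. It has a strict model with the events $S_2\cup\{b_1\}$, $S_3\cup\{b_2\}$ and $S_4$. With only one fresh action, two of the three required events have the same fresh part, so one of them is properly contained in the other. Hence there is no strict model with at most one fresh action, and \cite[Corollary 2]{CM} fails if I.2 is read literally.

\begin{definition}
For $n\geq0$ and $d\geq1$, let $\kat(n,d)$ be the least $k$ such that every globally satisfiable $\varphi$ with $Pr(\varphi)\subseteq A$ and $\DE(\varphi)\leq d$ has an atomic model over $A\cup B_k$. Define $\kst(n,d)$ in the same way, asking for a strict model over $A\cup B_k$.
\end{definition}

We reduce the computation of these numbers to a question about sets. Call a family on $A\cup B_k$ \emph{$d$-rich} if it has at least $d$ members of each type $S\subseteq A$. The next proof selects witnesses level by level, as in \cite{CM}. There each witness receives a fresh action of its own. We use only the fact that there are enough events of its type.

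\begin{theorem}\label{thm:transfer}
Let $d\geq1$ and let $\F$ be a $d$-rich family on $A\cup B_k$. Every globally satisfiable $\varphi$ with $Pr(\varphi)\subseteq A$ and $\DE(\varphi)\leq d$ has an atomic model over $A\cup B_k$ all of whose events belong to $\F$.
\end{theorem}

\begin{proof}
Let $w_0,M\vDash\varphi$. Let $T$ be the set of types of the events of $M$, and let $\E'$ consist of the members of $\F$ with type in $T$. The types occurring in $\E'$ are exactly those in $T$.

For $w\in\W$ and $j\in\mathbb N$, choose a witness at $w$ for each existential formula that occurs at level $j$ of $\varphi$ and is true at $w$. At most $d$ events are chosen. Each type in $T$ has at least $d$ members in $\E'$ and at least one in $\E$. So there is a type-preserving map $g_{w,j}:\E'\to\E$ whose image contains all the chosen events.

Define $M'$ with worlds $\W\times\mathbb N$ and events $\E'$. The world $(w,j)$ satisfies the same propositions as $w$. The only transitions and permissions are given by
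\[
(w,j)\xrightarrow{e}(v,j+1)\iff w\xrightarrow{g_{w,j}(e)}v,
\qquad
\mathcal P'((w,j),e)\iff\mathcal P(w,g_{w,j}(e)).
\]
The transitions are deterministic. We claim that a subformula which occurs at level $j$ and is true at $w$ is true at $(w,j)$, and argue by induction on the subformula.

The propositional cases are immediate. The truth of an equation or inequation over $A$ depends only on $T$. If $e\in\I'(\alpha)$, then $g_{w,j}(e)\in\I(\alpha)$. This gives the claim for $\per{\alpha}$ and $\neg\wper{\alpha}$, and, by the induction hypothesis at level $j+1$, for $[\alpha]\psi$. For an existential formula with front action $\alpha$, the chosen witness is $g_{w,j}(e)$ for some $e\in\E'$, and then $e\in\I'(\alpha)$. This $e$ is a witness at $(w,j)$; for a diamond we again use the induction hypothesis. Hence $(w_0,0),M'\vDash\varphi$.
\end{proof}

\begin{corollary}\label{cor:rich}
$\kat(n,d)$ is the least $k$ for which there is a $d$-rich family on $A\cup B_k$, and $\kst(n,d)$ is the least $k$ for which there is a strict one.
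\end{corollary}

\begin{proof}
Such a $k$ suffices by theorem \ref{thm:transfer}, since non-empty subfamilies of strict families are strict. For the converse, list the subsets of $A$ as $T_0,\dots,T_{2^n-1}$. Let $\theta_1,\dots,\theta_d$ be satisfiable, pairwise contradictory propositional formulae, and put
\[
\rho=\bigwedge_{j<2^n}\Box^{j}\Bigl([\overline{\gamma_{T_j}}]\bot\wedge\bigwedge_{i=1}^d\Diamond\theta_i\Bigr).
\]
This formula has exactly $d$ distinct existential subformulae. It holds at the root of a $d$-ary tree of depth $2^n$, labeled from any $d$-rich family so that the transitions leaving depth $j$ have type $T_j$. In any model of $\rho$ and for each $j<2^n$, some world is reached in $j$ steps. That world has $d$ distinct successors along events of type $T_j$, and by determinism these events are distinct. So the events of the model form a $d$-rich family.
\end{proof}

To construct strict families, we cut the layers of the power set of $B_k$ into blocks. Put
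\[
N(k,d)=\sum_{j=0}^k\Bigl\lfloor\tbinom kj\big/d\Bigr\rfloor .
\]

\begin{lemma}\label{lem:blocks}
Let $k\geq0$, $d\geq1$ and $N=N(k,d)$.
\begin{enumerate}
\item[(a)] There are sets $\Lay_1,\dots,\Lay_N$, each consisting of $d$ subsets of $B_k$, such that if $X\in\Lay_i$, $Y\in\Lay_j$, $i\leq j$ and $X\subseteq Y$, then $i=j$ and $X=Y$.
\item[(b)] If $k\geq1$ and $N\geq n+1$, there is a strict $d$-rich family on $A\cup B_k$.
\item[(c)] $dN\geq2^k-(k+1)(d-1)$. If $k\geq1$, then also $N\geq\frac{3\cdot2^k}{4d}-2\sqrt k-1$.
\item[(d)] If a strict family on $A\cup B_k$ has at least $d$ members of each of the types $S_1\subsetneq\dots\subsetneq S_m$, where $|S_1|\geq2$, then $md\leq2^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $j$, form $\lfloor\binom kj/d\rfloor$ disjoint blocks of $d$ subsets of size $j$. List the blocks in non-increasing order of $j$. Under the hypotheses we have $|X|\geq|Y|$, so $X=Y$, and the two blocks coincide.

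(b) Take $\{S\cup X\mid S\subseteq A,\ X\in\Lay_{|S|+1}\}$. Its members are non-empty: $\emptyset\in\Lay_1$ would force $d=1$, and in that case $\Lay_1=\{B_k\}$. If $S\cup X\subseteq S'\cup Y$, then $S\subseteq S'$ and $X\subseteq Y$. By (a), $|S|=|S'|$ and $X=Y$, so the two members are equal.

(c) Each of the $k+1$ layers leaves at most $d-1$ sets outside the blocks, which gives the first inequality. The size of a uniformly random subset of $B_k$ has variance $k/4$. By Chebyshev's inequality, the layers with $|j-k/2|<\sqrt k$ contain at least $\frac34 2^k$ sets. There are at most $2\sqrt k+1$ such layers, and rounding loses less than $1$ in each.

(d) Two distinct members of these types with the same intersection with $B_k$ would be comparable, and each has at least two elements. So the intersections with $B_k$ are pairwise distinct.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
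For all $n\geq0$ and $d\geq1$,
\[
\kat(n,d)=\lceil\log(d+1)\rceil
\qquad\text{and}\qquad
\lambda-3<\kst(n,d)<\lambda+4,
\]
where $\lambda=\log d+\log\bigl(n+1+\sqrt{\log d}\bigr)$. In particular, every globally satisfiable formula has a strict model over some vocabulary.
\end{theorem}

\begin{proof}
We use corollary \ref{cor:rich}. Among the non-empty subsets of $A\cup B_k$, there are $2^k-1$ of type $\emptyset$ and $2^k$ of each other type. So a $d$-rich family exists iff $2^k\geq d+1$.

For strict families put $h=\sqrt{\log d}$ and $t=n+1+h\geq1$, so that $2^\lambda=dt$. Let $k=\lceil\lambda\rceil+3$. Then $2^k\geq8dt$. Since $h\leq t-1$ and $\log t\leq2(t-1)$,
\[
k\leq h^2+\log t+4\leq(t-1)^2+2(t-1)+4=t^2+3\leq4t^2 .
\]
Lemma \ref{lem:blocks}(c) gives $N(k,d)\geq6t-4t-1\geq t\geq n+1$. By lemma \ref{lem:blocks}(b), $\kst(n,d)\leq k<\lambda+4$.

Conversely, suppose that there is a strict $d$-rich family on $A\cup B_k$, for some $k$. Then $d<2^k$, so $k\geq1$ and $\sqrt k\geq h$. The members of type $\emptyset$ consist of at most $k$ singletons and an antichain of subsets of $B_k$. By Sperner's theorem \cite{Sperner}, such an antichain has at most $\binom k{\lfloor k/2\rfloor}$ members. Hence
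\[
d\leq k+\tbinom k{\lfloor k/2\rfloor}\leq2\tbinom k{\lfloor k/2\rfloor}\leq2\cdot2^k/\sqrt k,
\]
and so $dh\leq2\cdot2^k$. Lemma \ref{lem:blocks}(d), applied to a chain of types of sizes $2,\dots,n$, gives $(n-1)d\leq2^k$; for $n\leq1$ this is trivial. Therefore
\[
dt=(n-1)d+2d+dh\leq5\cdot2^k,
\]
and $k\geq\lambda-\log5>\lambda-3$.
\end{proof}

In \cite{CM} the degree of a disjunction of normal forms is the maximum of the degrees of its disjuncts. The upper bounds hold for that convention too: apply the theorem to a satisfiable disjunct, keeping the same set $A$.

The formula $\rho$ is exponentially long in $n$. To obtain lower bounds in terms of length we use two short formulae, which will serve again in section \ref{sec:complexity}. For propositions $q=(q_1,\dots,q_{r+1})$, an action $a$ and a propositional formula $\chi$, let
\begin{align*}
\Fan_r(q)&=\bigwedge_{i=1}^r\Diamond(q_i\wedge\neg q_{i+1})\wedge\Box\bigwedge_{i=1}^r(q_{i+1}\rightarrow q_i),\\
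\Set(a,\chi)&=(\chi\wedge[\overline a]\bot)\vee(\neg\chi\wedge[a]\bot).
\end{align*}
The first has length $O(r)$. A world satisfying it has, for each $i\leq r$, an \emph{$i$-th successor}, at which exactly $q_1,\dots,q_i$ hold among the propositions $q$. These successors are reached by $r$ distinct events. Conversely, a world with just these $r$ successors satisfies $\Fan_r(q)$. The second formula says that the event of each outgoing transition contains $a$ iff $\chi$ holds at the current world.

\begin{corollary}\label{cor:length}
Let $\varphi$ be globally satisfiable, with $\ell=|\varphi|\geq2$. Over $Pr(\varphi)\cup B_k$ it has an atomic model if $k\geq\log\ell$, and a strict model if $k\geq2\log\ell$. Both bounds are optimal up to an additive constant.
\end{corollary}

\begin{proof}
Let $A=Pr(\varphi)$ and $d=\max(1,\DE(\varphi))$. Each existential subformula has its own root node and its own action term, so $2d\leq\ell$ and $n+d\leq\ell$. These inequalities also hold when $\DE(\varphi)=0$. The atomic case follows from $d+1\leq\ell$.

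For the strict case put $x=2^{k/2}\geq\ell\geq2$. Then $k+1\leq\frac32x$: this holds for $k=2$, and $(k+2)/(k+1)<\sqrt2$ for $k\geq2$. Thus
\[
(n+1)d+(k+1)(d-1)\leq\frac{(x+1)^2}4+\frac{3x}2\Bigl(\frac x2-1\Bigr)=x^2-x+\frac14\leq2^k .
\]
By lemma \ref{lem:blocks}(c), $N(k,d)\geq n+1$. Now apply lemma \ref{lem:blocks}(b) and theorem \ref{thm:transfer}.

For optimality, $\Fan_r(p)$ contains no primitive action and requires $2^k>r$. The formula
\[
\Fan_r(q)\wedge\Box\Bigl(\Fan_r(p)\wedge\bigwedge_{i=1}^r\Set(a_i,q_i)\Bigr)
\]
requires $r$ events of each type $\{a_1,\dots,a_i\}$ with $1\leq i\leq r$. By lemma \ref{lem:blocks}(d), a strict model needs $2^k\geq r(r-1)$. Both formulae have length $O(r)$, and both have tree models labeled from any $r$-rich family.
\end{proof}

The closing section of \cite{CM} asserts, without a proof there, that completeness with respect to language extension carries over to a temporal version of the logic. We show that our bounds survive the addition of arbitrary fixed points. Let $\mu$DPL extend the grammar with variables $Z$ and the formulae $\mu Z.\varphi$ and $\nu Z.\varphi$, interpreted as in the modal $\mu$-calculus. We consider closed formulae in which no variable is bound twice. This language expresses the CTL operators. It also expresses axioms that hold at all reachable worlds, by $\nu Z.(\theta\wedge\Box Z)$.

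\begin{theorem}\label{thm:mu}
Theorems \ref{thm:transfer} and \ref{thm:main} and corollaries \ref{cor:rich} and \ref{cor:length} hold for $\mu$DPL, with $\DE(\varphi)$ replaced by the total number of distinct existential subformulae of $\varphi$.
\end{theorem}

\begin{proof}
We use the standard way of bounding the branching of models of the $\mu$-calculus \cite{SE}, in its game form. The evaluation game has positions $(w,\psi)$, with $\psi$ a subformula. Verifier moves at disjunctions and diamonds, Refuter moves at conjunctions and boxes, and fixed points are unfolded. At a literal, Verifier wins iff it is true. A player who cannot move loses. The winner of an infinite play is determined by a parity condition on its sequence of formulae. A formula $\varphi$ holds at $w_0$ iff Verifier has a positional winning strategy from $(w_0,\varphi)$ \cite{EJ,BW}. This applies to $\mu$DPL by viewing each action term as an accessibility relation and each literal as a proposition.

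Fix such a strategy $\sigma$ in a model $M$ of $\varphi$. At each world $w$ we choose events as follows. Whenever $\sigma$ moves from $(w,\langle\alpha\rangle\psi)$ to $(v,\psi)$, choose $e\in\I(\alpha)$ with $w\xrightarrow{e}v$. For each existential literal of $\varphi$ true at $w$, choose a witness. As $\sigma$ is positional, at most $d$ events are chosen at $w$. Define $\E'$, the maps $g_w$ and the structure $M'$ as in theorem \ref{thm:transfer}, with worlds $\W$ and without the level index.

Every move prescribed by $\sigma$ is legal in $M'$. Every move of Refuter in $M'$ is legal in $M$. The literals of $\varphi$ that are true in $M$ remain true in $M'$, as before. So a play following $\sigma$ in $M'$ either ends with Refuter unable to move, or is a play following $\sigma$ in $M$ and is again won by Verifier. This proves theorem \ref{thm:transfer} for $\mu$DPL. The other proofs are unchanged, since $\rho$ has only $d$ distinct existential subformulae in total, and $2d\leq\ell$ and $n+d\leq\ell$ still hold.
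\end{proof}

\section{Time and Space Complexity}\label{sec:complexity}

We return to DPL without fixed points. An instance of \emph{local satisfiability} is a pair $(\varphi,k)$ with $|\varphi|\geq2$, and the question is whether $\varphi$ has a model over $Pr(\varphi)\cup B_k$. In \cite[Theorem 4]{CM} the vocabulary, and so the number of atoms, is a constant; here it is part of the input. By corollary \ref{cor:length}, replacing $k$ by $\min(k,\lceil2\log|\varphi|\rceil)$ does not change the answer in either class. So $k$ may be given in binary, and we may assume that the vocabulary has $O(|\varphi|)$ actions.

\begin{theorem}\label{thm:pspace}
The following problems are PSPACE-complete: local satisfiability in atomic structures; global satisfiability; and local satisfiability in strict structures, restricted to instances with $k\geq2\log|\varphi|$.
\end{theorem}

\begin{proof}
The set $\Theta(\varphi)$ has $O(|\varphi|^2)$ members, and membership in $\E_\Gamma$ is decidable in polynomial time. To solve the first problem, run the procedure of lemma \ref{lem:procedure} on each non-empty $\E_\Gamma$ in turn. This takes polynomial space and is correct by lemma \ref{lem:gamma}. By corollary \ref{cor:length}, the three problems have the same answer when $k\geq2\log|\varphi|$. So all three are in PSPACE, and it is enough to prove hardness for global satisfiability.

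Satisfiability in the modal logic \textbf{K} is PSPACE-hard \cite{Ladner}. Read the box of a \textbf{K}-formula as $[\univ]$. An atomic model gives a Kripke model by forgetting the events. Conversely, a satisfiable \textbf{K}-formula has a finite Kripke model, and we can label its edges with distinct singleton events over a large enough vocabulary.
\end{proof}

Slightly below the threshold $2\log|\varphi|$ the strict problem changes. The reason is that all worlds share one set of events, and strictness can force this set to make one choice between two alternatives at each of exponentially many addresses.

\begin{theorem}\label{thm:nexp}
Local satisfiability in strict structures is NEXPTIME-complete. It is NEXPTIME-hard on the instances with $k=0$. There is also a constant $C$ such that it is NEXPTIME-hard on the instances with $k\geq2\log|\varphi|-C$. Both lower bounds hold for formulae without permissions, equations or inequations.
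\end{theorem}

\begin{proof}
For membership, guess a family as a table of $2^{O(|\varphi|)}$ bits, check that it is strict, and apply lemma \ref{lem:procedure}.

For hardness we use \emph{oracle-3-satisfiability}, which is NEXPTIME-complete \cite{BFL}. The input is a propositional formula $\Psi(x,t_1,t_2,t_3)$, where the list $x=(x_1,\dots,x_r)$ is divided into tuples $z,y^1,y^2,y^3$, and each $y^j$ has length $s\geq1$. The question is whether there is $f:\{0,1\}^s\to\{0,1\}$ such that $\Psi(x,f(y^1),f(y^2),f(y^3))$ is true for all values of $x$.

\emph{The formula.} Let $k\geq0$ and $d,m\geq1$ be numbers, to be chosen at the end, such that
\begin{equation}\label{eq:parameters}
m\leq N(k,d)\qquad\text{and}\qquad2md>2^k .
\end{equation}
Let $A$ consist of the actions $a_h,a'_h$ for $1\leq h\leq s$ and $c_1,\dots,c_{2m}$. For $\mathbf u\in\{0,1\}^s$, $\mathbf v\in\{0,1\}$ and $1\leq i\leq m$, define the type
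\[
\tau(\mathbf u,\mathbf v,i)=\{a_h\mid\mathbf u_h=1\}\cup\{a'_h\mid\mathbf u_h=0\}\cup\{c_1,\dots,c_{\mathbf vm+i}\}.
\]
For fixed $\mathbf u$ these $2m$ types form a chain, and each has at least two elements.

We use the variables of $\Psi$ as propositions, together with new propositions $u=(u_1,\dots,u_s)$ and $v$ and new tuples $p,q$. For a list of propositions, let $\Keep$ be the conjunction of $(o\wedge\Box o)\vee(\neg o\wedge\Box\neg o)$ over the members $o$ of the list. Put
\begin{align*}
\mathsf{Type}={}&\bigwedge_{h=1}^s\bigl(\Set(a_h,u_h)\wedge\Set(a'_h,\neg u_h)\bigr)\wedge\bigwedge_{i=1}^m\bigl(\Set(c_i,v\vee q_i)\wedge\Set(c_{m+i},v\wedge q_i)\bigr),\\
\mathsf{Store}={}&\Fan_m(q)\wedge\Keep(u,v)\wedge\Box\bigl(\Fan_d(p)\wedge\mathsf{Type}\bigr),\\
\mathsf{Check}={}&\Psi\wedge\Keep(x,t_1,t_2,t_3)\wedge\bigwedge_{j=1}^3\Diamond\Bigl(\mathsf{Store}\wedge(v\leftrightarrow t_j)\wedge\bigwedge_{h=1}^s(u_h\leftrightarrow y^j_h)\Bigr),\\
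\varphi={}&\Box^r\mathsf{Check}\wedge\bigwedge_{i=1}^r\Box^{i-1}\bigl(\Diamond x_i\wedge\Diamond\neg x_i\wedge\Keep(x_1,\dots,x_{i-1})\bigr).
\end{align*}
The last conjunction is the usual formula generating a tree of valuations \cite{Ladner}. We have $Pr(\varphi)=A$ and $|\varphi|=O(|\Psi|+r^2+m+d)$.

\emph{From a model to an oracle.} Suppose that $\varphi$ has a strict model over $A\cup B_k$. Say that $(\mathbf u,\mathbf v)$ is \emph{stored} if the model has at least $d$ events of type $\tau(\mathbf u,\mathbf v,i)$ for every $i\leq m$. By lemma \ref{lem:blocks}(d) and $2md>2^k$, the pairs $(\mathbf u,0)$ and $(\mathbf u,1)$ are not both stored. Put $f(\mathbf u)=1$ iff $(\mathbf u,1)$ is stored. Then $\mathbf v=f(\mathbf u)$ for every stored pair $(\mathbf u,\mathbf v)$.

Suppose $\mathsf{Store}$ holds at a world where $u,v$ have the values $\mathbf u,\mathbf v$. By $\mathsf{Type}$, all transitions leaving its $i$-th successor have type $\tau(\mathbf u,\mathbf v,i)$. By $\Fan_d(p)$, they use at least $d$ events. So $(\mathbf u,\mathbf v)$ is stored.

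Each valuation of $x$ is realized at a world reached in $r$ steps. That world satisfies $\mathsf{Check}$, so it satisfies $\Psi$, and the values there of each pair $(y^j,t_j)$ are stored. Hence $t_j=f(y^j)$ at that world for $j=1,2,3$, and $f$ is a solution.

\emph{From an oracle to a model.} Let $f$ be a solution. Since $m\leq N(k,d)$, lemma \ref{lem:blocks}(a) provides $\Lay_1,\dots,\Lay_m$. Put
\[
\E=\{\{a\}\mid a\in A\}\cup\{\tau(\mathbf u,f(\mathbf u),i)\cup X\mid\mathbf u\in\{0,1\}^s,\ 1\leq i\leq m,\ X\in\Lay_i\}.
\]
If $\tau(\mathbf u,f(\mathbf u),i)\cup X\subseteq\tau(\mathbf u',f(\mathbf u'),j)\cup Y$, then $\mathbf u=\mathbf u'$, $i\leq j$ and $X\subseteq Y$. So the two sets are equal, and $\E$ is strict.

Build a tree as follows.
\begin{itemize}
\item Start with the binary tree of depth $r$ of valuations of $x$, and set $t_j=f(y^j)$ at its leaves.
\item Give each node at depth $r$ three children that copy $x,t_1,t_2,t_3$. At the $j$-th child set $u=y^j$ and $v=t_j$.
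\item Give each node at depth $r+1$ the $m$ children required by $\Fan_m(q)$, copying $u$ and $v$.
\item At the $i$-th of these children, $u,v$ have values $\mathbf u,f(\mathbf u)$ for some $\mathbf u$. Give it the $d$ children required by $\Fan_d(p)$, along the events $\tau(\mathbf u,f(\mathbf u),i)\cup X$ with $X\in\Lay_i$.
\end{itemize}
Label the edges of the first three stages by singleton events, distinct for siblings. This is possible because $|A|=2s+2m\geq\max(3,m)$. With any permission relation, the root satisfies $\varphi$.

\emph{The parameters.} The choice $k=0$, $d=m=1$ satisfies \eqref{eq:parameters} and gives the first lower bound. For the second, let $g\geq5$ be least with $2^g\geq|\Psi|+r^2$, and put
\[
k=2g,\qquad d=2^g,\qquad m=2^{g-1}+1 .
\]
Then $2md>2^k$. By lemma \ref{lem:blocks}(c), $N(k,d)\geq2^g-2g-1\geq m$, since $2^{g-1}\geq2g+2$ for $g\geq5$. The reduction takes polynomial time. Finally, $|\varphi|\leq C_02^g$ for an absolute constant $C_0$, so $k\geq2\log|\varphi|-2\log C_0$.
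\end{proof}

Let us illustrate the effect of the bounds on proof search. Let $\psi$ contain $n$ actions and let $\DE(\neg\psi)=d\geq1$. By theorem \ref{thm:main}, $\psi$ is valid in every vocabulary iff it is valid in the atomic structures of the single vocabulary with $\lceil\log(d+1)\rceil$ fresh actions. This vocabulary has fewer than $2^{n+1}d$ atoms, whereas the one given by \cite{CM} has $2^{n+d}-1$. For example, when $d=1000$, ten fresh actions suffice in place of a thousand, and there are formulae for which nine do not.

\section{Further Remarks}

We have shown that the number of fresh actions needed in DPL is governed by a property of set families: there must be enough events of each type. This gives the exact worst-case value for atomic structures. For strict structures corollary \ref{cor:rich} characterizes the value exactly, but our closed formula determines it only up to an additive constant.

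The antichain requirement in I.2 has no effect on which formulae are valid in every vocabulary. It does double the leading term of the bound in terms of length, and it raises the complexity of reasoning in a given vocabulary from PSPACE-complete to NEXPTIME-complete. These facts are a reason to define structures by asking only that events have distinct non-empty names. We leave open an exact formula for $\kst(n,d)$, and we have not treated the complexity of local satisfiability for $\mu$DPL.

\end{document}
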